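\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{model}{Model}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Oh}{\mathcal{O}}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\tr}{trace}

\title{Plane Rotations Match the Standard-Model Accuracy of\\
Every Linear Algorithm up to a Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We compare two classes of algorithms for multiplying a vector $x$ by a fixed
real matrix~$A$. Linear algorithms are arbitrary branch-free sequences of
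two-term linear combinations, and can exploit cancellation as compensated
summation does. Orthogonal algorithms apply only plane rotations and
reflections to the input padded with zeros. Suppose that a linear algorithm of
size $N$ has, in the standard model of floating point arithmetic, the first
order error bound $\kappa u\|A\|_2\|x\|_2$ with $\kappa\geq 1$. We prove that
an orthogonal algorithm of size polynomial in $\kappa$ and $N$, followed by a
scaling, computes $Ax$ with the first order bound
$\Oh(\kappa\log N)\,u\|A\|_2\|x\|_2$. Compensated summation shows that the
factor $\log N$ is optimal. If $A$ is needed only to relative accuracy
$\epsilon$, then $\Oh(\kappa N\log^3N/\epsilon^3)$ rotations in
$\Oh(\kappa\log N/\epsilon)$ parallel layers suffice, however sequential the
given algorithm. If the orthogonal algorithm may depend on $u$, then its error
bound holds to all orders, with rounded constants and without a guard digit.
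For orthogonal $A$ and independent roundoffs we also derive a mean-square
version of the bound on the number of layers.
\end{abstract}

\section{Introduction}
Given a fixed nonzero matrix $A\in\R^{m\times n}$, we study algorithms that
compute $b=Ax$ in floating point arithmetic with unit roundoff $u$. The
algorithms are \emph{linear}: they do not branch, and each step forms a linear
combination of two earlier quantities. The coefficients may depend on $A$ in
any way. Summation is the case $A=(1,\ldots,1)$.

The analysis of summation by Hallman and Ipsen \cite{HI21,HI23} exhibits two
sources of accuracy. One is a shallow computational tree, since the error
bounds are proportional to its height $h$, or to $\sqrt h$ for random
roundoffs. The other is cancellation. Compensated summation has height
proportional to $n$, yet its first order bound is smaller than that of pairwise
summation by a factor of order $\log n$. For general matrices, the counterpart
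of a shallow tree is a short product of sparse orthogonal matrices, such as the
fast Fourier transform. We ask how much more accurate an arbitrary linear
algorithm can be, and find that it never gains more than a logarithm of its
size.

We represent general linear algorithms by networks of rank-one matrices
(Section~\ref{s_linear}), bound the error of orthogonal algorithms
(Section~\ref{s_orth}), and convert the former into the latter
(Section~\ref{s_conv}). Unmarked norms are two-norms, $\log$ has base two, and
the constants in all bounds on heights, sizes and error constants are absolute.

\subsection{Contributions}
Consider any linear algorithm for $A$ with $N$ inputs and steps in total, whose
computed result $\hat b$ satisfies, for all roundoffs allowed by the standard
model,
\[
\|\hat b-b\|\leq\kappa u\,\|A\|\,\|x\|+\Oh(u^2),\qquad\kappa\geq1 .
\]
We assume nothing about its height, its storage, its coefficients, or the
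magnitude of its intermediate results.

\paragraph{Accuracy}
There is an algorithm with $\Oh(\kappa N^{5/2}\log^3N)$ plane rotations and one
final scaling that computes $Ax$ with
\begin{equation}\label{e_main}
\|\hat b-b\|\leq\Oh(\kappa\log N)\,u\,\|A\|\,\|x\|+\Oh(u^2)
\end{equation}
(Theorem~\ref{t_exact}). The factor $\log N$ cannot be replaced by $o(\log N)$,
even if the number of rotations is unrestricted (Theorem~\ref{t_lower}). In
this sense compensated summation is an extremal algorithm.

\paragraph{Height}
The matrix $A$ can be approximated within $\epsilon\|A\|$ by
$\Oh(\kappa N\log^3N/\epsilon^3)$ rotations in $\Oh(\kappa\log N/\epsilon)$
layers, and a scaling (Theorem~\ref{t_approx}). This is a converse to error
bounds in terms of the height: at any fixed accuracy $\epsilon$, a small error
constant implies the existence of a shallow algorithm of nearly the same size.
For orthogonal $A$, a mean-square version needs only a probabilistic error
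bound (Theorem~\ref{t_prob}).

\paragraph{Bounds to all orders}
For every $u$, the rotations can be chosen so that \eqref{e_main} holds without
the term $\Oh(u^2)$, with rounded constants and without a guard digit
(Corollary~\ref{c_all}). The higher order terms of the given algorithm play no
role.

\paragraph{Scope}
These are existence results, and we do not propose the constructions for
practical use. They concern fixed matrices, the two-norm, and the standard
model. An algorithm that relies on the exactness of particular IEEE operations
is charged the constant $\kappa$ that the standard model assigns to it. The
optimality of $\log N$ is proved for bounded $\kappa$. We do not claim that the
numbers of rotations or the dependence on $\epsilon$ are optimal.

\subsection{Models for roundoff error}
Throughout, the inputs are exact and there is no overflow or underflow.

\paragraph{Standard model \cite{Higham}}
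In the given algorithm, the real constants $\alpha$ and $\beta$ are exact, and a
two-term linear combination incurs a single roundoff,
\begin{equation}\label{e_standard}
\fl(\alpha z+\beta z')=(\alpha z+\beta z')(1+\delta),\qquad|\delta|\leq u .
\end{equation}
This includes additions, subtractions, multiplications by constants, and fused
multiply-adds. The algorithms that we construct tolerate the following weaker
arithmetic.

\begin{model}\label{m_weak}
The computed product of an orthogonal $G\in\R^{2\times2}$ with $z\in\R^2$
differs from $Gz$ by a vector of norm at most $\gamma\|z\|$, where
$\gamma\equiv\sqrt2\,((1+u)^3-1)\leq10u$ and $0<u<1$.
\end{model}

Since $\|G\|_F=\sqrt2$, Model~\ref{m_weak} holds if the entries of $G$ are
rounded, the products are rounded, and each operand of an addition suffers its
own relative error of at most $u$, as happens without a guard digit. Our
probabilistic result uses the independence model of \cite[Section~1.2]{HI21},
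with a prescribed variance.

\begin{model}\label{m_prob}
The roundoffs in \eqref{e_standard} are independent of each other and of the
input, and have mean zero and variance $\sigma^2>0$.
\end{model}

\subsection{Tree metrics and matrix averages}
We need two known tools. A \emph{hierarchy} on a finite set is a rooted tree of
subsets, called clusters. The root is the whole set, the leaves are the
singletons, and every other cluster, like the root, is partitioned by two or
more children. The first tool is the theorem of Fakcharoenphol, Rao and Talwar,
in the form obtained by averaging over their random hierarchy.

\begin{lemma}[Tree metrics \cite{FRT}]\label{l_frt}
Let $d$ be a metric on at most $M$ points, $M\geq2$, and let $(p_k,q_k)$ be
finitely many pairs of distinct points with weights $a_k\geq0$. There is a
hierarchy whose non-singleton clusters $\mathcal C$ have labels
$\Delta(\mathcal C)$ with the following properties. Each label is an integer
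power of two and at least the diameter of its cluster. Labels strictly increase
towards the root. If $\Delta_k$ is the label of the smallest cluster that
contains $p_k$ and $q_k$, then
\[
\sum_ka_k\Delta_k\leq\Oh(\log M)\sum_ka_k\,d(p_k,q_k).
\]
\end{lemma}

\begin{lemma}[Matrix multiplicative weights \cite{AK}]\label{l_mw}
Let $\mathcal Z$ be a set of symmetric matrices of order $d\geq2$ and norm at
most $3$, and let $0<\eta\leq1/3$. Suppose that for every positive semidefinite
$\Theta$ of trace one there is a $Z\in\mathcal Z$ with $\tr(\Theta Z)\leq\eta$.
Then there are $Z_1,\ldots,Z_K\in\mathcal Z$, with
$K=\lceil\eta^{-2}\ln d\rceil$, whose average has no eigenvalue above $11\eta$.
\end{lemma}

\begin{proof}
Set $Y_k\equiv\exp(\eta(Z_1+\cdots+Z_k))$ and $Y_0\equiv I$, where $Z_k$ is
chosen for $\Theta=Y_{k-1}/\tr Y_{k-1}$. The Golden--Thompson inequality and
$\exp(\eta Z_k)\preceq(1+9\eta^2)I+\eta Z_k$ give
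$\tr Y_k\leq(1+10\eta^2)\tr Y_{k-1}$. Hence the largest eigenvalue of
$\eta(Z_1+\cdots+Z_K)$ is at most $\ln d+10\eta^2K$.
\end{proof}

\section{General linear algorithms}\label{s_linear}
After expressing the error of Algorithm~\ref{a_linear}
(Section~\ref{s_expr}), we construct summation trees for vectors with sum zero
(Section~\ref{s_center}), and use them to represent the algorithm by a network
of small weight (Section~\ref{s_net}).

\begin{algorithm}[ht]
\caption{General Linear Algorithm of Size $N\geq2$}\label{a_linear}
\begin{algorithmic}[1]
\REQUIRE $x\in\R^n$
\ENSURE $b=Ax$
\STATE $z_k=x_k$, \ $1\leq k\leq n$
\FOR{$k=n+1:N$}
\STATE $z_k=\alpha_kz_{i_k}+\beta_kz_{j_k}$, where $i_k,j_k<k$
\ENDFOR
\RETURN $b=z_{\rm out}$, a list of $m$ of the $z_k$ with distinct indices
\end{algorithmic}
\end{algorithm}

Write the exact intermediate results as $z_k=\ell_k^Tx$ with $\ell_k\in\R^n$.
Let $g_k\in\R^m$ be the change in the output when $1$ is added to the result of
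step $k$. Note that $m,n\leq N$.

\subsection{Explicit expression and error constant}\label{s_expr}
We start with the classical adjoint expression for the error
\cite{Linnainmaa}. We need it for arbitrary vectors $\zeta$, and not only for
computed quantities.

\begin{lemma}[Explicit expression]\label{l_adjoint}
For every $\zeta\in\R^N$, with $\zeta_{\rm in}\equiv(\zeta_1,\ldots,\zeta_n)^T$,
\begin{equation}\label{e_adjoint}
\zeta_{\rm out}-A\zeta_{\rm in}
=\sum_{k>n}g_k\,(\zeta_k-\alpha_k\zeta_{i_k}-\beta_k\zeta_{j_k}).
\end{equation}
In particular, $\hat b-b=\sum_{k>n}z_k\delta_k\,g_k+\Oh(u^2)$ under
\eqref{e_standard}.
\end{lemma}

\begin{proof}
Run the algorithm on $\zeta_{\rm in}$, and add the $k$th parenthesis in
\eqref{e_adjoint} to the result of step $k$. This produces $\zeta$, so
\eqref{e_adjoint} follows from linearity. For the second statement, let $\zeta$
contain the computed quantities.
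\end{proof}

\begin{definition}\label{d_kappa}
The error constant of Algorithm~\ref{a_linear} is
\[
\kappa\equiv1+\frac1{\|A\|}\max_{\|x\|=\|y\|=1}\
\sum_{k>n}|\ell_k^Tx|\,|g_k^Ty| .
\]
\end{definition}

The signs of the roundoffs are arbitrary, so $\kappa-1$ is the smallest constant
for which $\|\hat b-b\|\leq(\kappa-1)u\|A\|\|x\|+\Oh(u^2)$ holds throughout the
standard model. For compensated summation, the first order bound
$3u\sum_k|x_k|$ in \cite[Section~4.2]{HI21} gives
\begin{equation}\label{e_kahan}
\kappa\leq4,\qquad N\leq5n .
\end{equation}

We call $(P,R)$ a \emph{test pair} if $P\in\R^{n\times n}$ and
$R\in\R^{m\times m}$ are symmetric positive definite with $\|P\|_F\leq1$ and
$\|R\|_F\leq1$. A test pair defines Euclidean norms
\[
\|v\|_P\equiv\|Pv\|,\qquad\|c\|_R\equiv\|Rc\|,\qquad
\|F\|_{R,P}\equiv\|RFP\|_F ,
\]
with $\|cv^T\|_{R,P}=\|c\|_R\|v\|_P$. With $e_j$ denoting canonical vectors, set
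\begin{equation}\label{e_W}
W\equiv\sum_{k>n}\|g_k\|_R\|\ell_k\|_P
+\sum_{j=1}^n\|Ae_je_j^T\|_{R,P}+\sum_{i=1}^m\|e_ie_i^TA\|_{R,P}.
\end{equation}

\begin{lemma}\label{l_W}
For every test pair, each of the last two sums in \eqref{e_W} is at most
$\|A\|$, and $W\leq2\kappa\|A\|$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, the last two sums are at most
$\|RA\|_F\|P\|_F$ and $\|R\|_F\|AP\|_F$. Let $x$ and $y$ be independent
mean-zero Gaussian vectors with covariance matrices $P^2$ and $R^2$. The first
sum equals
\[
\frac\pi2\,\E\sum_{k>n}|\ell_k^Tx|\,|g_k^Ty|
\leq\frac\pi2(\kappa-1)\|A\|\;\E\|x\|\;\E\|y\|\leq2(\kappa-1)\|A\| . \qedhere
\]
\end{proof}

\subsection{Summation of centered vectors}\label{s_center}
Define the \emph{cost} of a summation tree as the sum of the norms of all
summands and all partial sums. For $k$ equal unit vectors, the cost is at least
of order $k\log k$. The logarithm disappears if the unit vectors sum to zero.
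This is the effect of centering that motivates shifted summation
\cite[Section~3]{HI21}. We need a version for summands of different magnitudes.

\begin{lemma}\label{l_center}
Let $v_1,\ldots,v_k$ be vectors in a Euclidean space with $\sum_iv_i=0$ and
$\|v_i\|\leq2^{-d_i}$, for integers $d_i\geq0$. They have a summation tree of
cost at most $13D$, where $D\equiv\sum_i(1+d_i)2^{-d_i}$.
\end{lemma}

\begin{proof}
Assign the nominal size $2^{-d_i}$ to $v_i$, and proceed in three phases.

First, as long as two summands have the same nominal size below one, replace
them by their sum, with twice that nominal size. Nominal sizes are additive and
bound the norms, and $v_i$ enters at most $d_i$ of these sums. The cost so far,
including the leaves, is at most $D$.

Second, the remaining nominal sizes below one are distinct powers of two. Add
the corresponding summands in increasing order. Each partial sum has norm at
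most twice the nominal size of its last term. This costs at most $2D$, and the
result has norm at most one.

Now $r$ summands of norm at most one are left, and at least $r-1$ of them have
nominal size one. If $r=1$ we are done. Otherwise $r\leq2D$. Apply pairwise
summation in a uniformly random order. Because the total is zero, the summands
in two distinct positions have a nonpositive expected inner product. A partial
sum of at most $2^j$ terms therefore has expected norm at most $2^{j/2}$. Level
$j$ of the tree has at most $2r/2^j$ partial sums, for
$1\leq j\leq\lceil\log r\rceil$. Thus some order adds a cost of at most
$2r\sum_{j\geq1}2^{-j/2}\leq5r\leq10D$.
\end{proof}

\subsection{Networks of rank-one matrices}\label{s_net}
The quantity $W$ accounts only for the result of each step, although the
operands can be arbitrarily much larger and can be reused arbitrarily often. We
now pass to a representation in which every operand is accounted for and
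nothing is reused. This costs a logarithmic factor (Theorem~\ref{t_net}).

\begin{definition}
A junction is a triple of $m\times n$ matrices of rank at most one whose sum is
zero. These matrices are its terms. A network is a finite collection of
junctions in which some terms are designated as terminals, and all other
nonzero terms are matched in pairs $F,-F$. Its weight is the sum of
$\|F\|_{R,P}$ over all terms $F$. A network for $A$ is one with the terminals
\[
Ae_je_j^T,\quad1\leq j\leq n,\qquad\text{and}\qquad-e_ie_i^TA,\quad1\leq i\leq m .
\]
\end{definition}

We use three simple facts. A network can be multiplied by a scalar. Networks can
be joined by matching a terminal $F$ with a terminal $-F$. Finally, if
$F_1,\ldots,F_k$ have a common left factor $c$ or a common right factor $v^T$,
then all of their partial sums have rank at most one. A summation tree then
gives a network with terminals $F_1,\ldots,F_k$ and $-\sum_iF_i$, with at most
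$k$ junctions and a weight of at most twice the cost. Each addition contributes
a junction $(F,F',-F-F')$, and for $k=1$ we use $(F_1,0,-F_1)$.

Let $\mathcal X\subset\R^n$ be finite. An \emph{edge} is a triple $(c,p,q)$ with
$c\in\R^m$ and $p,q\in\mathcal X$, and its matrix is $c(p-q)^T$. A list of edges
$(c_k,p_k,q_k)$ is a \emph{circulation} if
\begin{equation}\label{e_circ}
\sum_kc_k\,\bigl(f(p_k)-f(q_k)\bigr)=0\qquad
\text{for all }f:\mathcal X\to\R .
\end{equation}

\begin{lemma}\label{l_circ}
Fix a test pair, and a circulation with at most $M$ points and at most $M$
edges, $M\geq2$. Let $F_k$ be the matrices of the edges, and
$W_0\equiv\sum_k\|F_k\|_{R,P}$. There is a network with terminals $F_k$ that has
$\Oh(M\log M)$ junctions and weight $\Oh(W_0\log M)$.
\end{lemma}

\begin{proof}
An edge with $F_k=0$ does not contribute to \eqref{e_circ}. We give it a
junction $(0,0,0)$ and disregard it. If edges remain, apply Lemma~\ref{l_frt}
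with $d(p,q)=\|p-q\|_P$ and $a_k=\|c_k\|_R$, so that
\[
W_1\equiv\sum_k\|c_k\|_R\,\Delta_k=\Oh(W_0\log M).
\]

\paragraph{A shallow spanning tree}
As in a heavy path decomposition \cite{ST}, let a singleton be represented by
its point, and every other cluster by the representative of one of its children
with the most points. If $p$ does not represent the root, let $\mathcal C_p$ be
the smallest cluster that contains $p$ and is not represented by $p$. Link $p$
to the representative $\pi(p)$ of $\mathcal C_p$, and give this link the label
$\Delta(\mathcal C_p)\geq\|p-\pi(p)\|_P$.

The largest cluster represented by $p$ is a child of $\mathcal C_p$ with at most
half of its points. The largest cluster represented by $\pi(p)$ contains
$\mathcal C_p$. Hence the links form a spanning tree of depth at most $\log M$,
and their labels strictly increase towards its root.

If a cluster $\mathcal C$ contains $p$ and is not represented by $p$, then
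$\pi(p)\in\mathcal C_p\subseteq\mathcal C$. So $p_k$ and $q_k$ both reach the
representative of their smallest common cluster through links with labels at
most $\Delta_k$. Thus the tree path from $p_k$ to $q_k$ has at most $2\log M$
links. Their labels have the form $2^{-d}\Delta_k$ with integers $d\geq0$, and
each $d$ occurs at most twice.

\paragraph{Splitting the edges}
Set $\tau\equiv W_1/M$, and split edge $k$ into
$\lceil\|c_k\|_R\Delta_k/\tau\rceil$ equal pieces $(c,p_k,q_k)$. There are at
most $2M$ pieces in all, they form a circulation, and each satisfies
$\|c\|_R\leq\tau/\Delta_k$. Connect $F_k$ to the matrices of its pieces by a
pairwise summation tree. These trees have $\Oh(M)$ junctions and total weight
$\Oh(W_0\log M)$.

\paragraph{Routing the pieces}
Let $f_p$ be the indicator function of the subtree rooted at $p$. The matrix of
a piece equals
\begin{equation}\label{e_route}
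c(p_k-q_k)^T=\sum_p\bigl(f_p(p_k)-f_p(q_k)\bigr)\,c\,(p-\pi(p))^T ,
\end{equation}
where only the links on the tree path contribute. The term of a link with label
$2^{-d}\Delta_k$ has norm at most $2^{-d}\tau$. The terms share the left factor
$c$, and we add them in the order of increasing labels. A partial sum that ends
at the label $2^{-d}\Delta_k$ has norm at most $4\cdot2^{-d}\tau$, so this tree
has cost $\Oh(\tau)$. All pieces together need $\Oh(M\log M)$ junctions and
weight $\Oh(M\tau)=\Oh(W_1)$.

\paragraph{Cancelling along the links}
Fix a link $(p,\pi(p))$, and collect its terms in \eqref{e_route} from all
pieces. They share a right factor, and they sum to zero by \eqref{e_circ} with
$f=f_p$. Lemma~\ref{l_center}, in the norm $\|\cdot\|_{R,P}/\tau$, sums them at
a cost of at most $13\tau\sum(1+d)2^{-d}$, with one summand per term. Over all
links, each piece contributes at most
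\[
2\cdot13\,\tau\sum_{d\geq0}(1+d)2^{-d}=104\,\tau .
\]
Again we need $\Oh(M\log M)$ junctions and weight $\Oh(W_1)$.

Negate the trees for splitting and routing, and join the three families. The
matrices of the pieces and the terms in \eqref{e_route} become matched, and the
sums at the links are zero. This leaves the terminals $F_k$.
\end{proof}

Splitting the edges before routing them makes the two logarithms in this proof
add rather than multiply.

\begin{theorem}\label{t_net}
For every linear algorithm of size $N$ for $A$ and every test pair, there is a
network for $A$ with $\Oh(N\log N)$ junctions and weight $\Oh(W\log N)$, with
$W$ as in \eqref{e_W}.
\end{theorem}

\begin{proof}
Let $\mathcal X$ consist of $0$ and the points $\pm\ell_k/\|\ell_k\|_P$ with
$\ell_k\neq0$. Any matrix $c\ell_k^T$ is the matrix of the edge
$(\|\ell_k\|_P\,c,\ \ell_k/\|\ell_k\|_P,\ 0)$, or of $(0,0,0)$ if $\ell_k=0$. In
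particular, this assigns an edge to each of the $m+n$ required terminals.

Step $k$ gives the relation $\ell_k-\alpha_k\ell_{i_k}-\beta_k\ell_{j_k}=0$.
Write its last two summands, in a suitable order, as $\rho p$ and $-\rho'p'$,
with nonzero $p,p'\in\mathcal X$ and $0\leq\rho\leq\rho'$. Then
\begin{equation}\label{e_step}
g_k\ell_k^T+\rho\,g_k(p-p')^T-(\rho'-\rho)\,g_k(p'-0)^T=0
\end{equation}
is a relation among the matrices of three edges. The triangle inequality gives
first $\rho'-\rho\leq\|\ell_k\|_P$, and then
$\rho\|p-p'\|_P\leq2\|\ell_k\|_P$. So the three norms add up to at most
$4\|g_k\|_R\|\ell_k\|_P$, however large the operands are. Altogether we have at
most $4N$ edges, whose matrices have total norm at most $4W$.

Let $f:\mathcal X\to\R$ be odd, and extend it by $f(tp)=tf(p)$ for $t\in\R$. The
three edges in \eqref{e_step} contribute
\[
g_k\bigl(f(\ell_k)+\rho f(p)-\rho'f(p')\bigr)
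=g_k\bigl(f(\ell_k)-\alpha_kf(\ell_{i_k})-\beta_kf(\ell_{j_k})\bigr)
\]
to the sum in \eqref{e_circ}. With $\zeta_k\equiv f(\ell_k)$, the edges of the
terminals contribute $A\zeta_{\rm in}-\zeta_{\rm out}$. By \eqref{e_adjoint} the
total is zero.

Now replace each edge $(c,p,q)$ by the two halves $(c/2,p,q)$ and
$(-c/2,-p,-q)$. For an arbitrary $f$, the sum in \eqref{e_circ} over the halves
equals the previous sum for the odd part of $f$. Hence the halves form a
circulation, and Lemma~\ref{l_circ} applies with $M=8N$ and $W_0\leq4W$.

Both halves of an edge with matrix $F$ have the matrix $F/2$. Reunite them with
a junction $(-F/2,-F/2,F)$. Then close off the three matrices of each step with
the junction formed by the negated terms of \eqref{e_step}. This adds $\Oh(N)$
junctions and weight $\Oh(W)$, and leaves the required terminals.
\end{proof}

\section{Orthogonal algorithms}\label{s_orth}
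For Algorithm~\ref{a_orth} we derive an error bound to all orders
(Section~\ref{s_obound}), rules for combining algorithms
(Section~\ref{s_rules}), and lower bounds for summation
(Section~\ref{s_lower}). For brevity, any orthogonal $2\times2$ matrix is called
a rotation.

\begin{algorithm}[ht]
\caption{Orthogonal Algorithm of Height $h$}\label{a_orth}
\begin{algorithmic}[1]
\REQUIRE $x\in\R^n$
\ENSURE $Bx\in\R^m$
\STATE Store $x$ in $n$ input registers, and zero in all other registers
\FOR{$t=1:h$}
\STATE Apply layer $t$, a set of rotations on disjoint pairs of registers
\ENDFOR
\RETURN the contents of $m$ distinct output registers
\end{algorithmic}
\end{algorithm}

The \emph{transposed algorithm} stores $y\in\R^m$ in the output registers and
zero elsewhere, applies the transposed layers in reverse order, and reads $B^Ty$
from the input registers.

\begin{definition}
Let $a_t(x)$ be the norm of the exact contents of the registers on which layer
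$t$ acts, and let $a'_t(y)$ be the same quantity in the transposed algorithm.
Define symmetric matrices $H$ and $H'$ by
\[
x^THx=\sum_{t=1}^ha_t(x)^2,\qquad y^TH'y=\sum_{t=1}^ha_t'(y)^2 .
\]
The mean height of the algorithm is $\mu\equiv\max\{\|H\|,\|H'\|\}$.
\end{definition}

We have $\mu\leq h$, because each layer is counted only by the fraction of the
squared norm that passes through it. The Las Vegas complexity of Belovs and
Yolcu \cite{BY} counts quantum queries in the same way.

\subsection{Deterministic error bounds}\label{s_obound}
An orthogonal algorithm is a linear algorithm with two steps per rotation, and
the transposed algorithm computes its sensitivities $g_k^Ty$. By the
Cauchy--Schwarz inequality, its error constant satisfies
\begin{equation}\label{e_kmu}
\kappa\leq1+\mu/\|B\|,\qquad B\neq0 .
\end{equation}
The next bound refines the classical analysis of rotations
\cite[Chapter~19]{Higham}. The height appears only in the higher order terms.

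\begin{theorem}\label{t_obound}
Under Model~\ref{m_weak}, if $\gamma h<1$, then the computed output of
Algorithm~\ref{a_orth} differs from $Bx$ by a vector of norm at most
$\gamma\mu\|x\|/(1-\gamma h)$.
\end{theorem}

\begin{proof}
Let $\hat a_t$ be the norm of the computed contents on which layer $t$ acts, and
collect $a_t(x)$, $a_t'(y)$ and $\hat a_t$ in vectors $a,a',\hat a\in\R^h$. The
local error of layer $t$ has norm at most $\gamma\hat a_t$ and is confined to
the registers of that layer. The layers are orthogonal, so the accumulated error
never exceeds $\gamma\sum_t\hat a_t\leq\gamma\sqrt h\,\|\hat a\|$. Hence
\[
\|\hat a\|\leq\|a\|+\gamma h\|\hat a\|,\qquad\text{and thus}\qquad
\|\hat a\|\leq\frac{\sqrt\mu\,\|x\|}{1-\gamma h}.
\]
The inner product of a unit vector $y$ with the final error is the sum of the
inner products of the local errors with the corresponding states of the
transposed algorithm. It is at most
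$\gamma\sum_ta_t'\hat a_t\leq\gamma\sqrt\mu\,\|\hat a\|$.
\end{proof}

\subsection{Products and averages}\label{s_rules}
For a unit vector $r\in\R^k$, a balanced tree of $\Oh(k)$ rotations in
$\Oh(\log2k)$ layers \emph{spreads} a scalar $t$ into $tr$. Its transpose
\emph{collects} $z\in\R^k$ into $r^Tz$. The constructions below are standard for
block encodings \cite{GSLW}. We record their effect on the mean height.

\begin{lemma}\label{l_rules}
Let orthogonal algorithms with matrices $B_k$, $H_k$ and $H_k'$ be given, with
compatible dimensions.
\begin{enumerate}
\item The product $B_2B_1$ has an orthogonal algorithm in which the heights and
the numbers of rotations add, with $H=H_1+B_1^TH_2B_1$ and
$H'=H_2'+B_2H_1'B_2^T$.
\item If $\theta_k\geq0$ and $\sum_{k=1}^K\theta_k\leq1$, then
$\sum_k\theta_kB_k$ has an orthogonal algorithm with $\Oh(K(m+n))$ additional
rotations. Its height exceeds the largest given height by
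$\lambda=\Oh(\log2K)$, and $H\preceq\sum_k\theta_kH_k+\lambda I$ and
$H'\preceq\sum_k\theta_kH_k'+\lambda I$.
\item Every $B\in\R^{m\times n}$ with $\|B\|_F\leq1$ has an orthogonal algorithm
of height $\Oh(\log2mn)$ with $\Oh(mn)$ rotations.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Use the output registers of the first algorithm as the input registers of the
second, and keep all other registers separate.

2. By including the zero matrix, which needs no rotations, we can assume that
the $\theta_k$ sum to one. Spread each input with the vector
$(\sqrt{\theta_k})_k$, run the algorithms side by side, and collect each output
with the same vector. Each additional layer adds at most $I$ to $H$ and $H'$.

3. Write row $i$ of $B$ as $\|B\|_F\,r_iv_i^T$, where $r$ and all $v_i$ are unit
vectors. Spread each $x_j$ with $r$, and for each $i$ collect the numbers
$r_ix_j$ with $v_i$. A rotation with an empty register multiplies the result by
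$\|B\|_F$.
\end{proof}

\subsection{Lower bounds for summation}\label{s_lower}
No orthogonal algorithm reaches the error constant of compensated summation.

\begin{theorem}\label{t_lower}
Let $A=(1,\ldots,1)/\sqrt n$ with $n\geq2$. Every orthogonal algorithm for a
nonzero multiple of $A$ has error constant $\kappa\geq\frac12\log_3n$. Every
orthogonal algorithm with $\|\theta B-A\|\leq1/2$ for some scalar $\theta$ has
height $h\geq\log(3n/4)$.
\end{theorem}

\begin{proof}
Let $B=\theta A$, without loss of generality with $\theta>0$, and take $x=A^T$.
View the algorithm as a graph whose vertices are the rotations and the two ends
of each register, and whose edges are the register contents in between. All
degrees are at most four. Assign to each edge the product of its value and the
sensitivity of the output to that value. This defines a flow that is conserved
at each rotation. It has a source of strength $\theta/n$ at each input, a sink
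of strength $\theta$ at the output, and it vanishes at all other register ends.

The sum of the absolute values of a flow with one sink is at least the sum of
the source strengths times their graph distances from the sink. The sink has
degree one, so fewer than $3^d/2$ other vertices lie within distance $d$ of it.
Hence at least half of the inputs are farther away than $\log_3n$, and the
absolute flows sum to at least $\frac\theta2\log_3n$. The initial register
contents account for $\theta$. All other edges are results of steps, and by
Definition~\ref{d_kappa} they account for at most $(\kappa-1)\theta$.

For the second statement, $B$ has at most $2^h$ nonzero entries, so
$\|\theta B-A\|^2\geq1-2^h/n$.
\end{proof}

\section{Conversion to orthogonal algorithms}\label{s_conv}
We turn a single network into an orthogonal algorithm (Section~\ref{s_single}),
average over test pairs (Section~\ref{s_average}), and deduce the deterministic
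results (Section~\ref{s_det}) and the probabilistic one (Section~\ref{s_prob}).
The construction first approximates the matrix
\[
S\equiv2A(I+A^TA)^{-1},\qquad\text{where }\|A\|\leq1 .
\]
We have $\|S\|\leq1$, and $S=A$ if $A$ is orthogonal.

\subsection{The algorithm for a single network}\label{s_single}
Fix a test pair, and a network for $A$ with $J$ junctions and weight $\omega$.
Factor each term as $cv^T$ in the following way.
\begin{itemize}
\item For the terminals, take $(c,v)=(Ae_j,e_j)$ and $(c,v)=(-e_i,A^Te_i)$.
\item For a matched pair, take $(c,v)$ and $(-c,v)$ with $\|c\|_R=\|v\|_P$.
\item For the remaining zero terms, take $c=0$ and $v=0$.
\end{itemize}
Let $V$ and $C$ have the rows $v^T$ and $c^T$ of all terms other than the
terminals. Then
\begin{equation}\label{e_energy}
\|VP\|_F^2=\|CR\|_F^2\leq\omega .
\end{equation}
For $w\in\R^n$ and $w'\in\R^m$ define
\begin{equation}\label{e_psi}
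\begin{aligned}
x&\equiv(I+A^TA)^{-1}w,&y&\equiv Ax,&\psi&\equiv Vx+Cy,\\
y'&\equiv(I+AA^T)^{-1}w',&x'&\equiv A^Ty',&\psi'&\equiv Vx'+Cy' .
\end{aligned}
\end{equation}
The next proof combines two known ideas: the change to wave variables in digital
filters \cite{Fettweis}, and the implementation of a transducer without its
catalyst, due to Belovs, Jeffery and Yolcu \cite{BJY,BY}.

\begin{lemma}\label{l_single}
For every integer $T\geq1$ there is an orthogonal algorithm with $\Oh(TJ)$
rotations, arranged in $3T$ inner layers and $\Oh(\log2T)$ outer layers, whose
matrix $B$ satisfies, for all $w$ and $w'$,
\begin{equation}\label{e_single1}
\|(B-S)w\|\leq\frac{\|\psi\|}{\sqrt T},\qquad
|w'^T(B-S)w|\leq\frac{2\|\psi\|\,\|\psi'\|}{T}.
\end{equation}
The contributions $H_0$ and $H_0'$ of the inner layers to $H$ and $H'$ satisfy
\begin{equation}\label{e_single2}
w^TH_0w\leq3\|w\|^2+12\|\psi\|^2,\qquad
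w'^TH_0'w'\leq3\|w'\|^2+12\|\psi'\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
We build an orthogonal matrix $U$ from the junctions, and apply it $T$ times.

\paragraph{One step}
Assign a register to each term. At a junction we have
$\sum_{i=1}^3c_iv_i^T=0$. Hence the vectors $(v_i^T\xi)_i$ and $(c_i^T\chi)_i$
in $\R^3$ are orthogonal for all $\xi\in\R^n$ and $\chi\in\R^m$. The reflection
that fixes the span of the former and negates its orthogonal complement maps
$(v_i^T\xi+c_i^T\chi)_i$ to $(v_i^T\xi-c_i^T\chi)_i$. Like every orthogonal
matrix of order three, it is a product of three rotations.

Let $U$ apply these reflections at all junctions, and then exchange the two
registers of each matched pair. The exchange is a renaming and needs no
rotation. It restores the contents $v^T\xi\pm c^T\chi$ of the pair. With the
terminals listed first,
\[
U\begin{bmatrix}\xi+A^T\chi\\A\xi-\chi\\V\xi+C\chi\end{bmatrix}
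=\begin{bmatrix}\xi-A^T\chi\\A\xi+\chi\\V\xi+C\chi\end{bmatrix}.
\]
Substituting $(x,y)$ and $(x',y')$ from \eqref{e_psi} gives
\begin{equation}\label{e_fixed}
U\begin{bmatrix}w\\0\\\psi\end{bmatrix}
=\begin{bmatrix}\ast\\Sw\\\psi\end{bmatrix},\qquad
U^T\begin{bmatrix}0\\w'\\\psi'\end{bmatrix}
=\begin{bmatrix}\ast\\\ast\\\psi'\end{bmatrix},
\end{equation}
where the starred blocks are not needed.

\paragraph{The algorithm}
Take $T$ copies of the terminal registers, and a single copy of the other
registers, which we call internal. Spread the input $w$ so that each copy holds
$(w,0)/\sqrt T$. For $t=1,\ldots,T$, apply $U$ to copy $t$ and the internal
registers. Then collect the second blocks of the copies with equal weights
$1/\sqrt T$. Since $m+n\leq3J$, this takes $\Oh(TJ)$ rotations.

\paragraph{The error}
Let $Q$ be the orthogonal matrix of the $T$ steps. Let $p$ be the state after
spreading $w$, and $p'$ the state after spreading $w'$ in the transposed
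algorithm, so that $w'^TBw=p'^TQp$. Let $\phi$ and $\phi'$ be the states with
$\psi/\sqrt T$ and $\psi'/\sqrt T$ in the internal registers and zero elsewhere.

By \eqref{e_fixed}, a run that starts from $p+\phi$ has $\psi/\sqrt T$ in the
internal registers after every step, and outputs exactly $Sw$. The actual run
starts from $p$, and stays at distance $\|\phi\|$ from that run. This proves the
first bound in \eqref{e_single1}, and shows that $w'^T(S-B)w=p'^TQ\phi$. Again
by \eqref{e_fixed}, $Q^T(p'+\phi')$ agrees with $\phi'$ on the internal
registers. Therefore
\[
|p'^TQ\phi|=|\phi'^T\phi-\phi'^TQ\phi|\leq2\|\phi\|\,\|\phi'\| ,
\]
which is the second bound.

\paragraph{The inner layers}
Before each step of the actual run, the internal registers have norm at most
$2\|\phi\|$. So each of the three layers of the step acts on contents with
squared norm at most $(\|w\|^2+4\|\psi\|^2)/T$. Summing over the $3T$ layers
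gives the first bound in \eqref{e_single2}. The second follows in the same way
from the transposed algorithm.
\end{proof}

\subsection{Averaging over test pairs}\label{s_average}
By \eqref{e_energy}, one network controls $\psi$ and $\psi'$ only on average. A
mixture of a few networks is good for all inputs.

\begin{lemma}\label{l_average}
Let $\|A\|\leq1$, and let a nonzero multiple of $A$ have a linear algorithm of
size $N$ with error constant $\kappa$. For every $0<\epsilon<1$ there is an
orthogonal algorithm with $\|B-S\|\leq\epsilon$ and
\begin{equation}\label{e_cost}
h=\Oh\!\left(\frac{\kappa\log N}{\epsilon}\right),\qquad
\mu=\Oh\!\left(\kappa\log N+\log\frac1\epsilon\right),\qquad
\Oh\!\left(\frac{\kappa N\log^3N}{\epsilon^3}\right)\text{ rotations}.
\end{equation}
\end{lemma}

\begin{proof}
By Theorem~\ref{t_net}, Lemma~\ref{l_W} and scaling, every test pair admits a
network for $A$ with $\Oh(N\log N)$ junctions and weight at most
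$\omega_*=\Oh(\kappa\log N)$. Set $\eta\equiv\epsilon/11$ and
$T\equiv\lceil(1+48\omega_*)/\eta\rceil$. Apply Lemma~\ref{l_single} to each of
these networks, and let $\mathcal Z$ be the set of the resulting matrices
\[
Z\equiv\begin{bmatrix}H_0/(3T)&(B-S)^T\\B-S&H_0'/(3T)\end{bmatrix}.
\]
The diagonal blocks have norm at most one and $\|B-S\|\leq2$, so $\|Z\|\leq3$.
From \eqref{e_single1} and \eqref{e_single2},
\begin{equation}\label{e_form}
\begin{bmatrix}w\\w'\end{bmatrix}^TZ\begin{bmatrix}w\\w'\end{bmatrix}
\leq\frac{\|w\|^2+\|w'\|^2+6\|\psi\|^2+6\|\psi'\|^2}{T}.
\end{equation}

To verify the hypothesis of Lemma~\ref{l_mw}, let $(w,w')$ be a random vector
with second moment matrix $\Theta$. The vectors $x,y,x',y'$ in \eqref{e_psi} do
not depend on the network, and $\|x\|,\|y\|\leq\|w\|$ and
$\|x'\|,\|y'\|\leq\|w'\|$. Thus
\[
X\equiv\E[xx^T+x'x'^T],\qquad Y\equiv\E[yy^T+y'y'^T]
\]
have trace at most one. Choose the network for the test pair with
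$P^2=(X+I/n)/2$ and $R^2=(Y+I/m)/2$. Since $X\preceq2P^2$ and $Y\preceq2R^2$,
\eqref{e_energy} gives
\[
\E\bigl[\|\psi\|^2+\|\psi'\|^2\bigr]
\leq2\tr(VXV^T)+2\tr(CYC^T)\leq8\omega_* .
\]
Taking expectations in \eqref{e_form} shows
$\tr(\Theta Z)\leq(1+48\omega_*)/T\leq\eta$.

Lemma~\ref{l_mw} now provides $K=\Oh(\log N/\epsilon^2)$ algorithms for which
the average of the matrices $Z$ has no eigenvalue above $\epsilon$. Its diagonal
blocks are positive semidefinite, so all four of its blocks have norm at most
$\epsilon$. Thus the average of the matrices $B$ is within $\epsilon$ of $S$,
and the averages of $H_0$ and $H_0'$ have norm at most
$3T\epsilon=\Oh(\kappa\log N)$.

Average the algorithms with Lemma~\ref{l_rules}. The layers other than the inner
ones add $\Oh(\log2TK)=\Oh(\kappa\log N+\log(1/\epsilon))$ to the height and the
mean height. The number of rotations is $\Oh(KTN\log N)$.
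\end{proof}

\subsection{Deterministic bounds}\label{s_det}
We present an approximate conversion with small height
(Theorem~\ref{t_approx}), an exact conversion (Theorem~\ref{t_exact}), and a
bound to all orders (Corollary~\ref{c_all}).

\begin{theorem}[Approximate conversion]\label{t_approx}
Let $A\neq0$ have a linear algorithm of size $N$ with error constant $\kappa$.
For every $0<\epsilon<1$ there is an orthogonal algorithm that satisfies
\eqref{e_cost} and
\[
\left\|B-\frac{A}{2\|A\|}\right\|\leq\epsilon .
\]
\end{theorem}

\begin{proof}
Replace $A$ by $A/(2\|A\|)$, so that $\|A\|=1/2$ and $\|S\|=4/5$. On $[0,1]$,
the inverse of $s=2a/(1+a^2)$ is
\[
a=\frac{1-\sqrt{1-s^2}}{s}=\sum_{k\geq0}\theta_ks^{2k+1},\qquad
\theta_k\equiv\frac{1}{(k+1)\,2^{2k+1}}\binom{2k}{k}.
\]
Setting $s=1$ shows $\sum_k\theta_k=1$. The singular value decomposition gives
\[
A=\sum_{k\geq0}\theta_k\,S(S^TS)^k .
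\]
Truncating after $k_0=\Oh(\log(2/\epsilon))$ terms causes an error of at most
$\epsilon/2$.

In term $k$, replace $S$ by the matrix $B_k$ from Lemma~\ref{l_average} for the
accuracy
\[
\epsilon_k\equiv\min\left\{\frac{(2k+1)\,\epsilon}{110},\ \frac1{10}\right\}.
\]
Then $\|B_k\|\leq0.9$. Since $(2k+1)^2\,0.9^{2k}\leq55$ for all $k\geq0$,
\[
\|B_k(B_k^TB_k)^k-S(S^TS)^k\|\leq(2k+1)\,0.9^{2k}\,\epsilon_k\leq\epsilon/2 .
\]
Hence $B\equiv\sum_{k<k_0}\theta_kB_k(B_k^TB_k)^k$ is within $\epsilon$ of $A$.

Implement $B$ with Lemma~\ref{l_rules}, using the transposed algorithm for
$B_k^T$. Product $k$ has height $\Oh((2k+1)\kappa\log N/\epsilon_k)$, which is
$\Oh(\kappa\log N/\epsilon)$ because $k_0=\Oh(1/\epsilon)$. Its mean height
exceeds that of $B_k$ by a factor of at most $\sum_{i\geq0}0.9^{2i}<6$. The
number of rotations follows from
$\sum_{k<k_0}(2k+1)/\epsilon_k^3=\Oh(\epsilon^{-3}+k_0^2)=\Oh(\epsilon^{-3})$.
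The final weighted sum stays within the bounds \eqref{e_cost}.
\end{proof}

Consider a transform of order $n$ that has a fast and stable linear algorithm,
in the sense that $N/n$ and $\kappa$ are bounded by powers of $\log n$.
Theorem~\ref{t_approx} shows that, up to scaling and to any inverse
polylogarithmic accuracy, it is a submatrix of a product of polylogarithmically
many layers of rotations, with $n\log^{\Oh(1)}n$ rotations in total. At such
accuracies, stability of a linear algorithm implies parallelism. This contrasts
with the trade-offs between the two that Demmel \cite{Demmel} surveys for
computations in which the matrix is part of the input.

\begin{theorem}[Exact conversion]\label{t_exact}
Let $A\neq0$ have a linear algorithm of size $N$ with error constant $\kappa$.
Then $A/(4\|A\|)$ has an orthogonal algorithm of height
$\Oh(\kappa\sqrt N\log N)$ with $\Oh(\kappa N^{5/2}\log^3N)$ rotations, whose
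mean height and error constant are $\Oh(\kappa\log N)$.
\end{theorem}

\begin{proof}
Take $B$ from Theorem~\ref{t_approx} with $\epsilon=N^{-1/2}$. The remainder
$A/(2\|A\|)-B$ has rank at most $N$, hence Frobenius norm at most one. By
Lemma~\ref{l_rules} it has an orthogonal algorithm of height $\Oh(\log N)$ with
$\Oh(N^2)$ rotations. The average of the two algorithms computes $A/(4\|A\|)$
and has mean height $\Oh(\kappa\log N)$. The bound on the error constant follows
from \eqref{e_kmu}.
\end{proof}

Scaling the output by $4\|A\|$ proves \eqref{e_main}. By \eqref{e_kahan} and
Theorem~\ref{t_lower}, the factor $\log N$ cannot be replaced by $o(\log N)$ in
the error constant of Theorem~\ref{t_exact}, nor in the height of
Theorem~\ref{t_approx} with $\epsilon=1/4$.

That every contraction has some orthogonal algorithm is classical. One embeds it
in an orthogonal matrix and applies Givens elimination, which takes $\Oh(m+n)$
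layers. The orthogonal embeddings of Dewilde and van der Veen \cite{DV} save
operations if the matrix has a state space realization of small dimension.
Neither construction takes advantage of a small error constant.

Accuracy as a constraint on the structure of algorithms goes back to Miller
\cite{Miller}. Ailon proves an $\Omega(n\log n)$ lower bound for computing the
Fourier transform in place by rotations \cite{Ailon13}, and shows that faster
in-place algorithms must be ill-conditioned \cite{Ailon14}.
Theorems~\ref{t_approx} and~\ref{t_exact} relate rotations to arbitrary accurate
linear algorithms, for every matrix. Their overhead is too large to transfer
lower bounds of order $n\log n$.

\begin{corollary}[Bound to all orders]\label{c_all}
Let $A\neq0$ have a linear algorithm of size $N$ with error constant $\kappa$.
For every $0<u<1$ there is an orthogonal algorithm with $\Oh(N/u^3)$ rotations
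whose output, computed under Model~\ref{m_weak} and multiplied in floating point
by one rounded constant, satisfies
\[
\|\hat b-Ax\|\leq\Oh(\kappa\log N)\,u\,\|A\|\,\|x\|\qquad\text{for all }x .
\]
\end{corollary}

\begin{proof}
Choose an absolute constant $c_0$ so that the heights in
Theorems~\ref{t_approx} and~\ref{t_exact} are at most
$c_0\kappa\log N/\epsilon$ and $c_0\kappa\sqrt N\log N$. Set
$\epsilon\equiv20c_0\,\kappa u\log N$. If $\epsilon\geq1$, return zero. If
$N^{-1/2}\leq\epsilon<1$, use Theorem~\ref{t_approx} and the factor $2\|A\|$. If
$\epsilon<N^{-1/2}$, use Theorem~\ref{t_exact} and the factor $4\|A\|$.

In the last two cases we have $h\leq1/(20u)$, hence $\gamma h\leq1/2$. Moreover
$\mu=\Oh(\kappa\log N)$, and the number of rotations is
$\Oh(\kappa N\log^3N/\epsilon^3)=\Oh(N/u^3)$. By Theorem~\ref{t_obound}, the
error before scaling is at most
$(\epsilon+2\gamma\mu)\|x\|=\Oh(\epsilon)\|x\|$. The scaling adds a relative
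error of at most $3u$.
\end{proof}

As discussed in \cite[Section~2.2]{HI21}, a first order bound does not reveal
for which $u$ it is meaningful. Corollary~\ref{c_all} shows that every first
order bound for a linear algorithm is meaningful for every $u$, at the price of
a logarithm and a change of algorithm.

\subsection{Probabilistic bound under Model~\ref{m_prob}}\label{s_prob}
A shallow algorithm also exists if the given algorithm is accurate only in mean
square. A single network suffices for this.

\begin{theorem}\label{t_prob}
Let $A\in\R^{n\times n}$ be orthogonal, and let $w$ be a random input with
$\E[ww^T]=I/n$. Suppose that under Model~\ref{m_prob} a linear algorithm of size
$N$ for $A$ satisfies $\E\|\hat b-Aw\|^2\leq\varrho^2\sigma^2$, where
$\varrho\geq1$. For every $0<\epsilon<1$ there is an orthogonal algorithm with
$\E\|(B-A)w\|^2\leq\epsilon^2$ that has height $\Oh(T)$ and $\Oh(TN\log N)$
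rotations, where
\[
T=\Oh\!\left(\varrho\,\sqrt{\frac Nn}\;\frac{\log N}{\epsilon^2}\right).
\]
\end{theorem}

\begin{proof}
The computed result is a polynomial of degree at most one in each roundoff.
Under Model~\ref{m_prob}, distinct monomials of this kind are orthogonal.
Keeping only the linear ones from Lemma~\ref{l_adjoint} gives
\[
\varrho^2\sigma^2\geq\E\|\hat b-Aw\|^2
\geq\frac{\sigma^2}{n}\sum_{k>n}\|g_k\|^2\|\ell_k\|^2 .
\]
For the test pair $P=R=I/\sqrt n$, the Cauchy--Schwarz inequality and
Lemma~\ref{l_W} imply $W\leq\varrho\sqrt{N/n}+2$. Theorem~\ref{t_net} provides a
network of weight $\omega=\Oh(\varrho\sqrt{N/n}\log N)$.

Since $A$ is orthogonal, $S=A$ and $\psi=(Vw+CAw)/2$. By \eqref{e_energy},
\[
\E\|\psi\|^2\leq\tfrac12\bigl(\|VP\|_F^2+\|CR\|_F^2\bigr)\leq\omega .
\]
Apply the first bound in \eqref{e_single1} with
$T=\lceil\omega/\epsilon^2\rceil$.
\end{proof}

An algorithm with $h$ full layers of rotations on $n$ registers has
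$N=n(h+1)$ and, to first order, $\varrho=\sqrt h$. This is the square root law
that \cite{HI21,HI23} establish for summation trees. From these two numbers
alone, and at fixed $\epsilon$, Theorem~\ref{t_prob} recovers the height $h$ up
to a factor $\Oh(\log N)$.

\end{document}
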